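\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\GN}{\mathbb G_N}
\newcommand{\calR}{\mathcal R}
\newcommand{\calL}{\mathcal L}
\newcommand{\calH}{\mathcal H}
\newcommand{\bfD}{\mathbf D}
\newcommand{\one}{\mathsf 1}
\newcommand{\tr}{^\intercal}
\newcommand{\nb}{n_{[\,]}}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of Efficiency for Balancing Weights\\ with Non-monotone Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing weights make it possible to solve estimating equations when data are missing in non-monotone patterns. The main theorem of Dong, Wong and Chan (2024) states that, under the complete-case missing variable condition, weights fitted by a penalized tailored loss give a consistent, asymptotically normal and efficient estimator with a consistent sandwich variance. We give a short proof. The odds fitted for one pattern depend only on the response indicators and the variables of that pattern. Given these, the fitting errors are small constants, and the contraction principle shows that their effect on the weighted residuals is negligible uniformly in the parameter. The proof needs no complexity bound for the fitted odds and no matrix concentration inequality. Three short lemmas take the place of fifteen, and six hypotheses are dropped. The original proof uses bounds on the size of the penalty that are absent from its list of assumptions. We assume a weaker, explicit form of these bounds, and show that the theorem is false if they are omitted.
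\end{abstract}

\section{Introduction}

When several variables are recorded on each subject, the sets of variables actually observed are seldom nested. Inference from such non-monotone data requires an identifying condition. The complete-case missing variable (CCMV) condition of Little \cite{little} takes the law of the missing variables, given the observed ones, from the complete cases. It leads to estimators that weight the complete cases by a sum of propensity odds, one for each response pattern \cite{tchetgen}.

Balancing methods fit weights by matching moments between subsamples \cite{zubizarreta,chan,wong}, and can often be expressed as the minimization of a tailored loss \cite{zhao}. Dong, Wong and Chan \cite{dwc} brought this approach to general estimating equations under CCMV, and later extended it to pattern graphs \cite{dwc2}. Their main result, Theorem~4 of \cite{dwc}, asserts consistency, asymptotic normality, efficiency and consistent variance estimation. Its proof follows the route taken for treatment effects by Fan et al.\ \cite{fan} and Wang and Zubizarreta \cite{wang}. A matrix Bernstein inequality is used to obtain a rate for the fitted odds. The odds are then placed in a class of small entropy, and bracketing numbers are computed for sums and products of classes.

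A more direct argument is familiar for a single mean with fully observed covariates. The weights are then functions of the covariates and the response indicators, so the weighted residuals can be handled by a conditional variance; see Wong and Chan \cite{wong} and Ben-Michael et al.\ \cite{benmichael}. For least-squares sieve weights, Han and Ding \cite{han} give a recent efficiency proof organized around projections. These arguments concern one linear functional. In \cite{dwc}, the total weight may depend on every variable. The estimating equation must also be controlled at a random parameter value, with no Lipschitz condition in the parameter.

We adapt the conditioning argument to this setting. We condition separately for each pattern, and we replace the variance calculation by the contraction principle for sums of independent random vectors \cite{hj,lt}, whose proof takes four lines. This makes the bound uniform in the parameter, and the fitted odds never index an empirical process. The only empirical process result we quote is the bracketing maximal inequality, which is the usual tool for the same theorem when nothing is missing. No result of \cite{dwc} is used, and the efficiency bound is proved here as well. The other ingredients are standard: the error decomposition is essentially that of \cite{fan,dwc}, the rate for the odds follows classical series arguments \cite{newey,hirano}, and the treatment of roots and of the efficiency bound follows \cite[Chapters 5 and 25]{vdv}.

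One correction to the statement is unavoidable. The assumptions printed in \cite{dwc} restrict the tuning parameter but not the penalty that it multiplies, and Section~\ref{s:example} shows that they do not imply the conclusion. The proof in \cite{dwc} takes certain penalty terms to be bounded. We assume only consequences of those bounds, so our theorem covers every case covered by that proof.

\section{Notation and preliminaries}

Let $L\in\bbR^d$ be the full data and let $R\in\{0,1\}^d$ mark its observed entries. Write $\calR$ for the set of patterns of positive probability, $1_d$ for the complete pattern, and $L^r$ for the entries of $L$ selected by $r$. The pairs $(L_i,R_i)$, $i\le N$, are independent copies of $(L,R)$, of which we see $(L_i^{R_i},R_i)$. We write $\PN$ for the sample average and $\GN=\sqrt N(\PN-\E)$. The Euclidean or Frobenius norm is $|\cdot|$, and the $L_2(P)$ norm is $\|\cdot\|$. The positive constants $c$ and $C$ do not depend on $N$ and may change between occurrences. Expectations of non-measurable suprema are outer expectations.

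Let $\psi_\theta(L)\in\bbR^q$ be a known estimating function with mean $m(\theta)=\E\psi_\theta(L)$. The target $\theta_0$ solves $m(\theta)=0$. As in the proofs of \cite{dwc}, $\theta$ ranges over a compact set $\Theta\subset\bbR^q$ that contains a ball around $\theta_0$. Assumptions and theorems carry the labels of their counterparts in \cite{dwc}.

\begin{assumption}\mbox{}
\begin{enumerate}[leftmargin=1cm]
\item[\textbf{A:}] The map $\theta\mapsto\psi_\theta(L)$ has a derivative $\dot\psi_\theta(L)$. The only zero of $m$ is $\theta_0$, where $m$ has a nonsingular derivative $D_{\theta_0}$.
\item[\textbf{B:}] For some $\delta_0>0$ and every $r\in\calR$, $P(R=1_d\mid L^r)\ge\delta_0$.
\item[\textbf{C:}] For every $r\in\calR$, the law of $L$ given $(L^r,R=r)$ equals its law given $(L^r,R=1_d)$.
\end{enumerate}
\end{assumption}

Put $A=\one_{R=1_d}$. The propensity odds and the complete-case regression operator are
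\[
w^r(L^r)=\frac{P(R=r\mid L^r)}{P(R=1_d\mid L^r)}\le\frac1{\delta_0},
\qquad
\E_rf=\E\{f(L)\mid L^r,R=1_d\}.
\]
We compute $\E_r$ from a fixed regular conditional distribution. In particular $w^{1_d}=1$ and $\E_{1_d}f=f$. For square-integrable $f(L)$,
\begin{gather}
\E(\one_{R=r}f)=\E(\one_{R=r}\E_rf)=\E(Aw^r\E_rf)=\E(Aw^rf),\label{balance}\\
\delta_0\|\E_rf\|^2\le\E\{A(\E_rf)^2\}\le\|f\|^2.\label{bounded}
\end{gather}
The equalities in \eqref{balance} use, in order, Assumption 1.C, the definition of $w^r$ and that of $\E_r$. The inequalities in \eqref{bounded} use Assumption 1.B and Jensen's inequality. Thus $U=\sum_{r\in\calR}\E_r$ is a positive operator that is bounded on $L_2(P)$. Define
\[
Tf=\sum_{r\in\calR}\bigl\{Aw^r(f-\E_rf)+\one_{R=r}\E_rf\bigr\}.
\]
This is a function of the observed data, $|Tf|\le CU|f|$, and $\E(Tf)=\E f$ by \eqref{balance}. Set
\[
u^r_\theta=\E_r\psi_\theta,\qquad F_\theta=T\psi_\theta-m(\theta),\qquad V_\theta=\E(F_\theta F_\theta\tr).
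\]

We use two envelopes, with suprema taken within $\Theta$:
\[
H=\sup_{\theta}|\psi_\theta|,\qquad
\omega_\delta=\sup_{|\theta-\theta_0|\le\delta}|\psi_\theta-\psi_{\theta_0}|.
\]
Suppose that $\|H\|<\infty$, which Assumption 3.C below guarantees. By dominated convergence, $m$ is continuous, $\theta\mapsto u_\theta^r$ is almost surely continuous, and
\begin{equation}\label{modulus}
\|U\omega_\delta\|\le C\|\omega_\delta\|\to0\quad\text{as }\delta\to0.
\end{equation}

\begin{theorem}\label{t:bound}
Let Assumption 1 hold and let $\|H\|<\infty$. In the CCMV model, the efficient influence function for $\theta_0$ is $-D_{\theta_0}^{-1}F_{\theta_0}$. Hence no regular estimator has asymptotic variance below $\Sigma=D_{\theta_0}^{-1}V_{\theta_0}(D_{\theta_0}^{-1})\tr$.
\end{theorem}

See Appendix~\ref{a:bound} for the proof.

\section{Construction of the estimator}

\subsection{Tailored loss and empirical imbalance}

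For each $r\ne1_d$, let $\Phi^r$ be a vector of $K_r$ basis functions of $L^r$. The method of \cite{dwc} takes $\hat\alpha^r$ to minimize the convex function
\begin{equation}\label{loss}
\calL^r_\lambda(\alpha)=\PN\bigl(Ae^{\alpha\tr\Phi^r}-\one_{R=r}\,\alpha\tr\Phi^r\bigr)
+\lambda\Bigl\{\gamma\sum_{k}t_k|\alpha_k|+(1-\gamma)\alpha\tr\bfD^r\alpha\Bigr\}.
\end{equation}
Here $\lambda\ge0$, $\gamma\in[0,1]$, the tolerances $t=(t_k)$ are non-negative, and $\bfD^r$ is positive semi-definite. Theorem~\ref{t:odds} shows that there is a unique minimizer with probability tending to one. In our theorems, $\hat\alpha^r$ is set to zero off that event. Let $\hat w^r=\exp\{(\hat\alpha^r)\tr\Phi^r\}$, $\hat w^{1_d}=1$ and $\hat W=\sum_{r\in\calR}\hat w^r$. The estimator $\hat\theta_N$ is any zero in $\Theta$ of
\[
\hat m(\theta)=\PN(A\hat W\psi_\theta).
\]
Zero is a subgradient of \eqref{loss} at the minimizer. Taking the inner product with $\beta\in\bbR^{K_r}$ bounds the imbalance of $\beta\tr\Phi^r$:
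\begin{equation}\label{kkt}
\bigl|\PN\{(A\hat w^r-\one_{R=r})\beta\tr\Phi^r\}\bigr|\le\lambda\kappa^r(\beta),
\end{equation}
where $\kappa^r(\beta)=\gamma\sum_kt_k|\beta_k|+2(1-\gamma)|\beta\tr\bfD^r\hat\alpha^r|$.

\subsection{Error decomposition}\label{s:decomp}

We compare $\hat m(\theta)$ with the sample mean $\PN(T\psi_\theta)$. The complete pattern contributes nothing to the difference. Fix $r\ne1_d$, drop it from the notation, and put
\[
B=\one_{R=r},\qquad \xi=Aw-B.
\]
Then $\xi$ is bounded and $\E(\xi\mid L^r)=0$. For any function $v_\theta$ of $L^r$, the contribution of pattern $r$ is
\begin{equation}\label{decomp}
\PN(A\hat w\psi_\theta)-\PN\{Aw(\psi_\theta-u_\theta)+Bu_\theta\}
=S_1(\theta)+S_2(\theta)+S_3(\theta)+S_4(\theta),
\end{equation}
where
\begin{align*}
S_1(\theta)&=\PN\{A(\hat w-w)(\psi_\theta-u_\theta)\},&
S_2(\theta)&=\PN\{A(\hat w-w)(u_\theta-v_\theta)\},\\
S_3(\theta)&=\PN\{\xi(u_\theta-v_\theta)\},&
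S_4(\theta)&=\PN\{(A\hat w-B)v_\theta\}.
\end{align*}
We will take $v_\theta$ to approximate $u_\theta$ from the span of the basis. The fitted odds occur in three terms. We handle $S_1$ by contraction, $S_2$ as a product of two errors, and $S_4$ by \eqref{kkt}.

\section{Asymptotic properties}

The bases and tuning quantities depend on $N$ and are non-random, as in the proofs of \cite{dwc}. That paper expresses rates through the number $N_r$ of units with $R_i\in\{r,1_d\}$. Since $N_r/N$ has a positive limit almost surely, we use $N$.\footnote{If the tuning quantities for pattern $r$ are functions of $N_r$, condition on $N_r$ in Appendices~\ref{a:odds} and~\ref{a:expansion}. Both arguments treat one pattern at a time and involve only these $N_r$ units, which are conditionally i.i.d.} For a function of $L^r$, $\|\cdot\|_\infty$ is the supremum over the domain of $L^r$.

\begin{assumption}
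For each $r\ne1_d$:
\begin{enumerate}[leftmargin=1cm]
\item[\textbf{A:}] $c_0\le w^r\le C_0$ for positive constants $c_0$ and $C_0$.
\item[\textbf{C:}] $K_r\to\infty$ and $K_r^2/N\to0$.
\item[\textbf{D:}] For some $\mu_1>1/2$, there are vectors $\alpha^r_*$ with $\|w^r-\exp\{(\alpha_*^r)\tr\Phi^r\}\|_\infty\le C_1K_r^{-\mu_1}$.
\item[\textbf{E:}] $|\Phi^r|\le C\sqrt{K_r}$ on the domain of $L^r$.
\item[\textbf{F:}] The eigenvalues of $\E\{\Phi^r(\Phi^r)\tr\}$ lie in a fixed compact subset of $(0,\infty)$.
\item[\textbf{P:}] $\lambda\{\gamma|t|+2(1-\gamma)|\bfD^r\alpha^r_*|\}=O(\rho_r)$, where $\rho_r=\sqrt{K_r/N}+K_r^{-\mu_1}$.
\end{enumerate}
\end{assumption}

Assumption 2.P is the first of two conditions on the penalty, which we discuss together below. The others are taken from \cite{dwc}. Note that Assumptions 2.C and 2.D give $\sqrt{K_r}\rho_r\to0$.

\begin{theorem}\label{t:odds}
Let Assumptions 1 and 2 hold and let $r\neq1_d$. With probability tending to one, \eqref{loss} has a unique minimizer. Moreover,
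\begin{gather*}
|\hat\alpha^r-\alpha^r_*|+\|\hat w^r-w^r\|+\PN(A|\hat w^r-w^r|)=O_p(\rho_r),\\
\|\hat w^r-w^r\|_\infty=O_p(\sqrt{K_r}\rho_r)=o_p(1).
\end{gather*}
\end{theorem}

This is proved in Appendix~\ref{a:odds}. To pass to the estimating equation, let $\nb(\eta,\mathcal F)$ be the least number of brackets needed to cover a class $\mathcal F$, where each bracket has square-integrable endpoints at $L_2(P)$ distance at most $\eta$.

\begin{assumption}
For each $r\ne1_d$ and each coordinate $j\le q$:
\begin{enumerate}[leftmargin=1cm]
\item[\textbf{A:}] For some $\mu_2>1/2$, there are vectors $\beta^r_{\theta,j}$ with
$\|u^r_{\theta,j}-(\beta^r_{\theta,j})\tr\Phi^r\|_\infty\le C_2K_r^{-\mu_2}$ for all $\theta\in\Theta$.
\item[\textbf{C:}] For some $d_\calH>1/2$ and all $\eta>0$, $\log\nb(\eta,\{\psi_{\theta,j}:\theta\in\Theta\})\le C_\calH\eta^{-1/d_\calH}$.
\item[\textbf{E:}] $\sqrt N K_r^{-\mu_1-\mu_2}\to0$.
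\item[\textbf{P:}] $\lambda\sup_{\theta}\kappa^r(\beta^r_{\theta,j})=o_p(N^{-1/2})$.
\end{enumerate}
\end{assumption}

Assumption 3.C implies $\|H\|<\infty$, because finitely many brackets cover the class. The approximants $(\alpha_*^r)\tr\Phi^r$ and $(\beta^r_{\theta,j})\tr\Phi^r$ are bounded in $L_2(P)$, by Assumptions 2.A, 2.D and 3.A and by \eqref{bounded}. Assumption 2.F therefore gives
\begin{equation}\label{coef}
|\alpha^r_*|+\sup_\theta|\beta^r_{\theta,j}|\le C.
\end{equation}

Assumptions 2.P and 3.P replace Assumption 2.G of \cite{dwc}, which reads $\lambda=o\{(K_rN)^{-1/2}\}$. They are trivial when $\lambda=0$. Under 2.G, they hold in each of the following situations.
\begin{enumerate}[label=(\roman*)]
\item \emph{The bounds used in \cite{dwc} hold.} The proof of Lemma~3 there treats $\gamma|t|+2(1-\gamma)\|\bfD^r\|_\op|\alpha^r_*|$ as a constant, which gives 2.P. The proof of Lemma~8 there takes $\bfD^r=\mathrm{diag}(t_k^2)$ and treats $(\hat\alpha^r)\tr\bfD^r\hat\alpha^r$ and $(\beta^r_{\theta,j})\tr\bfD^r\beta^r_{\theta,j}$ as bounded. By Cauchy--Schwarz, $\sup_\theta\kappa^r(\beta^r_{\theta,j})=O_p(\sqrt{K_r})$, which gives 3.P.
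\item \emph{The penalty is normalized} by the deterministic condition
\begin{equation}\label{normal}
\gamma|t|+(1-\gamma)\|\bfD^r\|_\op=O(\sqrt{K_r}).
\end{equation}
Then \eqref{coef} gives 2.P. Theorem~\ref{t:odds} gives $|\hat\alpha^r|=O_p(1)$, and 3.P follows from \eqref{coef} and Cauchy--Schwarz.
\end{enumerate}

\begin{theorem}\label{t:expansion}
Under Assumptions 1--3,
\[
\sup_{\theta\in\Theta}\bigl|\sqrt N\{\hat m(\theta)-m(\theta)\}-\GN(T\psi_\theta)\bigr|=o_p(1).
\]
In particular, $\sqrt N\{\hat m(\theta)-m(\theta)\}\overset d\to N(0,V_\theta)$ for every $\theta\in\Theta$.
\end{theorem}

This is proved in Appendix~\ref{a:expansion}. The main theorem needs further hypotheses only for variance estimation.

\begin{theorem}\label{t:main}
Let Assumptions 1--3 hold.
\begin{enumerate}[label=(\alph*)]
\item With probability tending to one, $\hat m$ has a zero in $\Theta$. Any choice of zeros satisfies $\hat\theta_N\overset P\to\theta_0$ and
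\[
\sqrt N(\hat\theta_N-\theta_0)=-D_{\theta_0}^{-1}\GN F_{\theta_0}+o_p(1)\overset d\to N(0,\Sigma).
\]
The estimator is thus semiparametrically efficient.
\item Suppose also that, for $\theta$ near $\theta_0$, $\dot\psi_\theta$ is continuous in $\theta$ and $|\dot\psi_\theta|\le\dot H$ with $\E\dot H<\infty$. Then $\hat D=\PN(A\hat W\dot\psi_{\hat\theta_N})\overset P\to D_{\theta_0}$.
\item Suppose further that estimators $\hat u^r$ satisfy $\|\hat u^r-u^r_{\hat\theta_N}\|_\infty=o_p(1)$. Put
\[
\hat F=\sum_{r\in\calR}\bigl\{A\hat w^r(\psi_{\hat\theta_N}-\hat u^r)+\one_{R=r}\hat u^r\bigr\}-\hat m(\hat\theta_N),
\qquad \hat V=\PN(\hat F\hat F\tr).
\]
Then $\hat V\overset P\to V_{\theta_0}$ and $\hat D^{-1}\hat V(\hat D^{-1})\tr\overset P\to\Sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:main}. The envelope $\dot H$ exists whenever the derivatives have a finite $L_1(P)$ bracketing number, as assumed in \cite{dwc}. We do not need to assume conditions 2.B, 3.B, 3.D, 4.A and 4.B of that paper, nor its bound on the second moments of $\dot\psi_\theta$.

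\section{A counterexample without the penalty conditions}\label{s:example}

The following example uses the cosine basis and the roughness-based tolerances recommended in \cite{dwc}. Let $L=(X,Y)$ and $\calR=\{11,10\}$, with $X$ uniform on $[0,1]$ and $Y$ independent of $(X,R)$. Let $\phi_0=1$ and $\phi_k(x)=\sqrt2\cos(\pi kx)$, and put
\[
f=\sum_{i\ge0}2^{-3i/5}\phi_{2^i},\qquad w^{10}=e^{f},\qquad \psi_\theta(L)=f(X)-\theta.
\]
Then $\theta_0=0$. Take $\Theta=[-\|f\|_\infty,\|f\|_\infty]$, the basis $\phi_0,\dots,\phi_{K-1}$, and
\[
K=\lceil N^{9/20}\rceil,\qquad\lambda=N^{-3/4},\qquad\gamma=1,\qquad
t_k=\Bigl\{\int_0^1(\phi_k'')^2\Bigr\}^{1/2}=\pi^2k^2.
\]

\begin{proposition}\label{p:example}
This example satisfies Assumptions 1--4 as printed in \cite{dwc}, but $\sqrt N(\hat\theta_N-\theta_0)$ does not converge in distribution.
\end{proposition}

The verification is in Appendix~\ref{a:example}. It plays no part in the proofs of the theorems.

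\section{Discussion}

The proof of Theorem~\ref{t:main} uses three properties of the odds fitted for pattern $r$. They depend only on $(R_i,L_i^r)_{i\le N}$, they converge at the rates of Theorem~\ref{t:odds}, and they nearly balance the approximants of $u^r_\theta$. Any other weights with these properties are efficient by the same proof, however rough they are as functions.

The first property also marks a limit of the method. In the sequential construction of \cite{dwc2}, the fit for one pattern uses the fitted weights of its parents, and hence variables outside $L^r$. Our conditioning step does not apply directly to that estimator.

\appendix

\section{Details of the counterexample}\label{a:example}

\begin{proof}[Proof of Proposition~\ref{p:example}]
The tail $f_k=\sum_{i:2^i\ge k}2^{-3i/5}\phi_{2^i}$ has both $\|f_k\|$ and $\|f_k\|_\infty$ of exact order $k^{-3/5}$. So the approximation conditions hold with $\mu_1=\mu_2=3/5$. The rate conditions 2.C, 2.G and 3.E hold because $5/12<9/20<1/2$ and $3/4>29/40$. The expected loss is strictly convex and coercive, which gives 2.B, and 3.B holds for the class $\{e^f\}$. The remaining conditions are immediate, since $f$ is bounded and the basis is orthonormal and uniformly bounded.

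We may suppose that \eqref{loss} has a minimizer $\hat\alpha$ with probability tending to one, as otherwise the estimator is not even defined. Use the notation of Section~\ref{s:decomp}. Since $t_0=0$, optimality gives $\PN(A\hat w)=\PN B$. Hence $\hat\theta_N=\PN\{A(1+\hat w)f\}$, and $|\PN\{(A\hat w-B)\phi_k\}|\le2\sqrt2$ for all $k$. If $\hat\alpha_k\ne0$, optimality also gives
\[
\PN\{(A\hat w-B)\phi_k\}=-\lambda t_k\operatorname{sign}(\hat\alpha_k).
\]
It follows that $\PN\{(A\hat w-B)\log\hat w\}\le0$, and that $\hat\alpha_k=0$ for $k\ge J=\lceil N^{3/8}\rceil$.

Thus $h=\log\hat w-f$ satisfies $\|h\|\ge\|f_J\|\ge cJ^{-3/5}$. It lies in the span of the uniformly bounded orthonormal system $\phi_0,\dots,\phi_{J-1},f_J/\|f_J\|$, so $\|h\|_\infty\le C\sqrt J\|h\|$. The moment bounds \eqref{moments} below, applied to this system, give $|\PN(\xi h)|\le O_p(\sqrt{J/N})\|h\|$ and, with probability tending to one, $\PN(Ah^2)\ge c\|h\|^2$. Since $x(e^x-1)\ge x^2/(1+|x|)$,
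\begin{align*}
\hat\theta_N-\PN f=\PN\{(A\hat w-B)f\}
&\le-\PN\{Aw(e^h-1)h\}-\PN(\xi h)\\
&\le-\|h\|\Bigl\{\frac{c\|h\|}{1+C\sqrt J\|h\|}-O_p\bigl(\sqrt{J/N}\bigr)\Bigr\}.
\end{align*}
The fraction increases with $\|h\|$, so it is at least $cJ^{-3/5}$, while $\sqrt{J/N}=o(J^{-3/5})$. With probability tending to one, the last line is therefore at most $-cN^{-9/20}$. As $\PN f=O_p(N^{-1/2})$, we get $\sqrt N\hat\theta_N\to-\infty$ in probability.
\end{proof}

\section{Proof of Theorem \ref{t:bound}}\label{a:bound}

{\bf Proof sketch:} CCMV does not restrict the observed-data law. We may therefore tilt that law in any bounded direction and differentiate the parameter.

\begin{proof}
We use the convolution theorem in the following form \cite[Theorem 25.20 and Lemma 25.23]{vdv}. Suppose that the scores of a family of paths, differentiable in quadratic mean, form a linear space. Suppose that the parameter has derivative $\E(\zeta g)$ along the path with score $g$, where the entries of $\zeta$ lie in the $L_2(P)$ closure of that space. Then $\zeta$ is the efficient influence function: the limit law of every regular estimator is $N\{0,\E(\zeta\zeta\tr)\}$ convolved with some distribution. An estimator with expansion $\theta_0+\PN\zeta+o_p(N^{-1/2})$ is regular along these paths and attains the bound.

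Let $g$ be a bounded, mean-zero function of the observed data, and let $g_1(L)$ be its value when $R=1_d$. For small $|s|$, multiply the observed-data law by $1+sg$. This path has score $g$. Extend it to a CCMV law by drawing the missing variables from the new complete-case conditional distributions. The regression of $\psi_\theta$ becomes
\[
u^r_{\theta,s}=\frac{\E_r\{(1+sg_1)\psi_\theta\}}{1+s\E_rg_1}
=u_\theta^r+s\,\frac{\E_r\{g_1(\psi_\theta-u^r_\theta)\}}{1+s\E_rg_1}.
\]
The new mean $m_s(\theta)$ of $\psi_\theta$ is continuous in $\theta$. By \eqref{balance},
\[
m_s(\theta)=\sum_{r\in\calR}\E\{\one_{R=r}(1+sg)u^r_{\theta,s}\}
=m(\theta)+s\,\E(g\,T\psi_\theta)+O(s^2),
\]
and this is uniform in $\theta$ because $|\psi_\theta|\le H$. By Lemma~\ref{l:root} and \eqref{modulus}, $m_s$ has a zero for small $|s|$, and any choice of zeros $\theta_s\in\Theta$ satisfies
\[
\theta_s=\theta_0-sD_{\theta_0}^{-1}\E(gF_{\theta_0})+o(s).
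\]
The scores $g$ are dense among the mean-zero, square-integrable functions of the observed data, and the entries of $\zeta=-D_{\theta_0}^{-1}F_{\theta_0}$ are such functions. The convolution theorem applies.
\end{proof}

\section{Proof of Theorem \ref{t:odds}}\label{a:odds}

{\bf Proof sketch:} The loss is strongly convex within distance $K_r^{-1/2}$ of $\alpha^r_*$, and its slope at $\alpha^r_*$ is of the smaller order $\rho_r$. Second moments suffice for both facts.

\begin{proof}
Use the notation of Section~\ref{s:decomp}, and put $w_*=\exp(\alpha_*\tr\Phi)$ and $G=\PN(A\Phi\Phi\tr)$. By independence and Assumptions 2.C and 2.E,
\begin{equation}\label{moments}
\E|G-\E G|^2\le\frac{\E|\Phi|^4}N\le\frac{CK^2}N\to0,
\qquad
\E|\PN(\xi\Phi)|^2\le\frac{CK}N.
\end{equation}
Assumptions 1.B and 2.F bound the eigenvalues of $\E G$ away from zero and infinity. So $cI\preceq G\preceq CI$ with probability tending to one, and we work on this event.

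The gradient of the unpenalized loss at $\alpha_*$ is $\PN(\xi\Phi)+\PN\{A(w_*-w)\Phi\}$. By Cauchy--Schwarz, the inner product of the second term with a unit vector $e$ is at most $C_1K^{-\mu_1}(e\tr Ge)^{1/2}$. Together with \eqref{moments} and Assumption 2.P, this shows that $\calL_\lambda$ has a subgradient $z$ at $\alpha_*$ with $|z|=O_p(\rho)=o_p(K^{-1/2})$.

On the ball $|\alpha-\alpha_*|\le K^{-1/2}$ we have $|(\alpha-\alpha_*)\tr\Phi|\le C$. Assumptions 2.A and 2.D then give $c\le\exp(\alpha\tr\Phi)\le C$ for large $N$. The Hessian of the unpenalized loss is therefore at least $cG$ on the ball. As the penalty is convex, $\calL_\lambda$ is strongly convex there, and
\[
\calL_\lambda(\alpha)-\calL_\lambda(\alpha_*)\ge c|\alpha-\alpha_*|^2-|z|\,|\alpha-\alpha_*|.
\]
With probability tending to one, the right side is positive on the boundary of the ball. By convexity, $\calL_\lambda$ then has a unique global minimizer $\hat\alpha$, which lies in the ball and satisfies $|\hat\alpha-\alpha_*|\le|z|/c$. Finally, by the mean value theorem,
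\[
|\hat w-w|\le C|(\hat\alpha-\alpha_*)\tr\Phi|+C_1K^{-\mu_1}.
\]
The $L_2(P)$, empirical and uniform bounds follow from Assumption 2.F, from $G\preceq CI$ and from Assumption 2.E, respectively.
\end{proof}

\section{Proof of Theorem \ref{t:expansion}}\label{a:expansion}

{\bf Proof sketch:} We bound the four terms of \eqref{decomp}. Contraction extracts the factor $\|\hat w-w\|_\infty$ from $S_1$, and what remains involves only a fixed class of functions.

\begin{proof}
Fix a pattern $r\ne1_d$ and a coordinate of $\psi_\theta$, and suppress both indices. Take $v_\theta=\beta_\theta\tr\Phi$ from Assumption 3.A. It suffices to show that each $S_k(\theta)$ in \eqref{decomp} is $o_p(N^{-1/2})$ uniformly in $\theta$.

\emph{The term $S_1$.} Put $\Delta=\|\hat w-w\|_\infty$ and
\[
a_i=\frac{(\hat w-w)(L_i^r)}{\Delta}\in[-1,1],\qquad
Z_i(\theta)=A_i\{\psi_\theta(L_i)-u_\theta(L_i^r)\},
\]
with $0/0=0$. Condition on $(R_i,L^r_i)_{i\le N}$. This fixes the loss \eqref{loss}, and hence the $a_i$. The $Z_i$ remain independent elements of $C(\Theta)$, and they have mean zero by the definition of $u_\theta$. Apply Lemma~\ref{l:contraction} conditionally, take expectations, and use Lemma~\ref{l:bracket}:
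\[
\E\sup_\theta\Bigl|\frac1{\sqrt N}\sum_{i=1}^Na_iZ_i(\theta)\Bigr|
\le2\,\E\sup_\theta\bigl|\GN\{A(\psi_\theta-u_\theta)\}\bigr|\le C.
\]
Therefore $\sqrt N\sup_\theta|S_1(\theta)|=\Delta\,O_p(1)$, which is $o_p(1)$ by Theorem~\ref{t:odds}.

\emph{The term $S_2$.} By Theorem~\ref{t:odds} and Assumptions 3.A and 3.E,
\begin{align*}
\sqrt N\sup_\theta|S_2(\theta)|&\le\sqrt N\,C_2K^{-\mu_2}\,\PN(A|\hat w-w|)\\
&=O_p\bigl(K^{1/2-\mu_2}+\sqrt NK^{-\mu_1-\mu_2}\bigr)=o_p(1).
\end{align*}

\emph{The term $S_3$.} The functions $\xi(u_\theta-v_\theta)$ are non-random, have mean zero, and are bounded by $CK^{-\mu_2}$. By \eqref{coef}, the vectors $\beta_\theta$ can be covered by $(1+C\sqrt K/\eta)^K$ balls of radius $\eta/\sqrt K$. By Assumption 2.E, each ball yields a bracket of width $C\eta$ for the functions $\xi v_\theta$. Lemma~\ref{l:bracket} supplies brackets for $\xi u_\theta$. Taking differences of brackets and applying \eqref{maximal}, we get
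\begin{align*}
\sqrt N\,\E\sup_\theta|S_3(\theta)|
&\le C\int_0^{CK^{-\mu_2}}\bigl\{1+\eta^{-1/d_\calH}+K\log(1+C\sqrt K/\eta)\bigr\}^{1/2}d\eta\\
&\le CK^{-\mu_2\{1-1/(2d_\calH)\}}+CK^{1/2-\mu_2}\sqrt{\log K}.
\end{align*}
This tends to zero because $d_\calH$ and $\mu_2$ exceed $1/2$.

\emph{The term $S_4$.} By \eqref{kkt} and Assumption 3.P, $\sup_\theta|S_4(\theta)|=o_p(N^{-1/2})$.

Summing over patterns proves the expansion. The central limit theorem for $T\psi_\theta$ gives the normal limit.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{a:main}

{\bf Proof sketch:} Lemma~\ref{l:root} converts the expansion of $\hat m$ into one for its zeros. The variance estimator is compared with an ordinary sample mean through envelopes.

\begin{proof}
(a) Theorem~\ref{t:expansion} and Lemma~\ref{l:bracket}, applied to $T$, give $\sup_\theta|\hat m(\theta)-m(\theta)|=O_p(N^{-1/2})$. By Lemma~\ref{l:root}, zeros exist with probability tending to one and are consistent. That lemma and Theorem~\ref{t:expansion} also give
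\[
\sqrt N(\hat\theta_N-\theta_0)=-D_{\theta_0}^{-1}\GN(T\psi_\theta)\big|_{\theta=\hat\theta_N}+o_p(1).
\]
By consistency and the last assertion of Lemma~\ref{l:bracket}, we may replace $\hat\theta_N$ by $\theta_0$ on the right. Since $T\psi_{\theta_0}=F_{\theta_0}$, the central limit theorem and Theorem~\ref{t:bound} finish this part.

(b) Let $W=\sum_rw^r$ and fix a small $\delta>0$. With probability tending to one, $|\hat\theta_N-\theta_0|\le\delta$ and $\|\hat w^r-w^r\|_\infty\le\delta$ for all $r$. On that event,
\[
|A\hat W\dot\psi_{\hat\theta_N}-AW\dot\psi_{\theta_0}|
\le C\delta\dot H+C\sup_{|\theta-\theta_0|\le\delta}|\dot\psi_\theta-\dot\psi_{\theta_0}|.
\]
The right side is a fixed function whose mean tends to zero with $\delta$, by dominated convergence. Markov's inequality gives $\hat D=\PN(AW\dot\psi_{\theta_0})+o_p(1)$. By the law of large numbers and \eqref{balance}, which also holds for integrable $f$, the limit is $\E\dot\psi_{\theta_0}$. This equals $D_{\theta_0}$, since $\dot H$ permits differentiation under the expectation.

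(c) Add to the event in (b) the requirement that $\|\hat u^r-u^r_{\hat\theta_N}\|_\infty\le\delta$ for all $r$. Because $\hat m(\hat\theta_N)=0$,
\[
|\hat F-F_{\theta_0}|\le|\hat F-T\psi_{\hat\theta_N}|+|T(\psi_{\hat\theta_N}-\psi_{\theta_0})|
\le C\delta(1+UH)+CU\omega_\delta.
\]
The $L_2(P)$ norm of the right side tends to zero with $\delta$, by \eqref{modulus}. Markov's inequality gives $\PN|\hat F-F_{\theta_0}|^2=o_p(1)$. Cauchy--Schwarz and the law of large numbers then give $\hat V\overset P\to V_{\theta_0}$. The sandwich estimator converges by continuous mapping.
\end{proof}

\section{Related lemmas}

The bracketing maximal inequality \cite[Theorem 2.14.2]{vw} states that, for a class $\mathcal F$ of measurable functions with square-integrable envelope $F$ and a universal constant $C$,
\begin{equation}\label{maximal}
\E\sup_{f\in\mathcal F}|\GN f|\le C\int_0^{\|F\|}\sqrt{1+\log\nb(\eta,\mathcal F)}\,d\eta.
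\end{equation}

\begin{lemma}\label{l:bracket}
Let Assumptions 1 and 3.C hold. Let $Q=\sum_{r\in\calR}b_r\E_r$, where the $b_r$ are fixed bounded measurable functions of $(L,R)$. Then $\log\nb(\eta,\{Q\psi_{\theta,j}:\theta\in\Theta\})\le C\eta^{-1/d_\calH}$ for each $j$. Moreover,
\[
\sup_N\E\sup_\theta|\GN(Q\psi_\theta)|<\infty,\qquad
\lim_{\delta\to0}\sup_N\E\sup_{|\theta-\theta_0|\le\delta}|\GN(Q\psi_\theta-Q\psi_{\theta_0})|=0.
\]
\end{lemma}

\begin{proof}
We have $|Qf|\le CU|f|$. So $Q$ maps a bracket $[f_1,f_2]$ into the bracket with endpoints $Qf_1\pm CU(f_2-f_1)$, whose size is at most $C\|f_2-f_1\|$ by \eqref{bounded}. This proves the entropy bound, which is unchanged if we subtract the fixed function $Q\psi_{\theta_0,j}$. Now apply \eqref{maximal} to each coordinate, with envelopes $CUH$ and $CU\omega_\delta$. The integrals are finite because $d_\calH>1/2$, and the second tends to zero by \eqref{modulus}.
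\end{proof}

\begin{lemma}[Contraction principle \cite{hj,lt}]\label{l:contraction}
Let $Z_1,\dots,Z_N$ be independent, integrable, mean-zero random elements of $C(\Theta)$, and write $\|\cdot\|_\Theta$ for the supremum norm. For all $a\in[-1,1]^N$,
\[
\E\Bigl\|\sum_{i}a_iZ_i\Bigr\|_\Theta\le2\,\E\Bigl\|\sum_{i}Z_i\Bigr\|_\Theta.
\]
\end{lemma}

\begin{proof}
The left side is convex in $a$, so it is largest at a vertex of the cube. At a vertex, the sum is $\sum_{i\in I}Z_i-\sum_{i\notin I}Z_i$ for some set $I$. Each of these two sums is the conditional expectation of $\sum_iZ_i$ given its own terms. By Jensen's inequality, each has expected norm at most $\E\|\sum_iZ_i\|_\Theta$.
\end{proof}

\begin{lemma}\label{l:root}
Let Assumption 1.A hold and let $m$ be continuous. Let $m_n:\Theta\to\bbR^q$ be continuous, possibly random, maps with $\sup_\theta|m_n(\theta)-m(\theta)|=O_p(\tau_n)$, where $\tau_n\to0$. Then $m_n$ has a zero with probability tending to one, and any zeros $\theta_n$ satisfy
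\[
\theta_n-\theta_0=-D_{\theta_0}^{-1}(m_n-m)(\theta_n)+o_p(\tau_n)=O_p(\tau_n).
\]
\end{lemma}

\begin{proof}
Choose a closed ball in $\Theta$, with center $\theta_0$ and small radius $\eta$, on which $|\theta-\theta_0-D_{\theta_0}^{-1}m(\theta)|\le\eta/2$. With probability tending to one, $\theta\mapsto\theta-D_{\theta_0}^{-1}m_n(\theta)$ maps this ball into itself. By Brouwer's theorem it then has a fixed point, which is a zero of $m_n$.

Any zero satisfies $m(\theta_n)=-(m_n-m)(\theta_n)=O_p(\tau_n)$. As $m$ is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$, this forces $\theta_n\overset P\to\theta_0$. Hence $m(\theta_n)=D_{\theta_0}(\theta_n-\theta_0)+o_p(|\theta_n-\theta_0|)$. Since $D_{\theta_0}$ is nonsingular, we obtain first $|\theta_n-\theta_0|=O_p(\tau_n)$ and then the expansion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{benmichael} Ben-Michael, E., A. Feller, D. A. Hirshberg, and J. R. Zubizarreta (2021). The balancing act in causal inference. arXiv:2110.14831.

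\bibitem{chan} Chan, K. C. G., S. C. P. Yam, and Z. Zhang (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{Journal of the Royal Statistical Society, Series B} 78, 673--700.

\bibitem{dwc} Dong, J., R. K. W. Wong, and K. C. G. Chan (2024). Balancing weights for non-monotone missing data. arXiv:2402.08873.

\bibitem{dwc2} Dong, J., R. K. W. Wong, and K. C. G. Chan (2025). Efficient estimation under multiple missing patterns via balancing weights. arXiv:2504.13467.

\bibitem{fan} Fan, J., K. Imai, I. Lee, H. Liu, Y. Ning, and X. Yang (2021). Optimal covariate balancing conditions in propensity score estimation. arXiv:2108.01255.

\bibitem{han} Han, F. and P. Ding (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

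\bibitem{hirano} Hirano, K., G. W. Imbens, and G. Ridder (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71, 1161--1189.

\bibitem{hj} Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. \emph{Studia Mathematica} 52, 159--186.

\bibitem{lt} Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem{little} Little, R. J. A. (1993). Pattern-mixture models for multivariate incomplete data. \emph{Journal of the American Statistical Association} 88, 125--134.

\bibitem{newey} Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics} 79, 147--168.

\bibitem{tchetgen} Tchetgen Tchetgen, E. J., L. Wang, and B. Sun (2018). Discrete choice models for nonmonotone nonignorable missing data: identification and inference. \emph{Statistica Sinica} 28, 2069--2088.

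\bibitem{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{vw} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem{wang} Wang, Y. and J. R. Zubizarreta (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \emph{Biometrika} 107, 93--105.

\bibitem{wong} Wong, R. K. W. and K. C. G. Chan (2018). Kernel-based covariate functional balancing for observational studies. \emph{Biometrika} 105, 199--213.

\bibitem{zhao} Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. \emph{Annals of Statistics} 47, 965--993.

\bibitem{zubizarreta} Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{Journal of the American Statistical Association} 110, 910--922.

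\end{thebibliography}

\end{document}
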